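# Obstructions to Differentiable Convex Representatives of Polyconvex Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels' estimate for the full Lagrange multiplier in the lattice approximation of a polyconvex envelope requires a $C^{1,\alpha}$ convex representative of the envelope, and he left open when one exists. Consider $n\times m$ matrices with $n,m\ge2$ and $(n,m)\ne(2,2)$. Among $C^1$ densities that grow at least like $|A|^{\min\{n,m\}}$, we find a set, open and dense in the uniform topology, for which no representative is differentiable. For certain polynomials and their $C^2$-small perturbations, all representatives are singular on a common open subset of the graph of the minors. For $C^4$ densities on $2\times2$ matrices with growth exponent $p>2$, in contrast, some representative is differentiable at almost every point of that graph. In the larger formats we also construct a polyconvex polynomial for which the distance from the discrete multipliers to the set of exact ones does not tend to zero locally uniformly.

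*Key words and phrases.* Polyconvex envelope, convex representative, Lagrange multiplier, relaxation.

## 1. Introduction

For a non-convex energy density $f:\mathbb R^{n\times m}\to\mathbb R$, the functional
$$I(u)=\int_\Omega f(\nabla u)\,dx$$
is bounded from below by the functional in which $f$ is replaced by its polyconvex envelope $f^{pc}$ [B, Da]. The envelope has the form $g\circ T$, where $T(A)\in\mathbb R^\tau$ lists the minors of $A$ and $g:\mathbb R^\tau\to\mathbb R$ is convex. We call any such $g$ a *representative*. There are usually many, and the largest one, $\hat f$, goes back to [BES].

Bartels [Ba] approximates $f^{pc}(F)$ by a linear program on a lattice of width $d$ in a box of radius $r$. Its Lagrange multiplier $\lambda^F_{d,r}$ has $\tau$ components, and his main theorem controls the $nm$ combinations $\lambda^F_{d,r}\cdot DT(F)$. His coarsening and active set strategies use the whole multiplier. For this he proves $|\lambda^F_{d,r}-D\hat f(T(F))|=O(d^\alpha)$ under the hypothesis $\hat f\in C^{1,\alpha}_{loc}$ [Ba, Proposition 4.3]. He then points out that it is unknown when $\hat f$, or any other representative, is that regular. We show that in the vectorial case $\hat f$ never is, and that beyond $2\times2$ matrices a change of representative typically does not help.

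The closest earlier result is due to Bevan [Be1]. He constructed a $C^{1,1}$ polyconvex function on $\mathbb R^{2\times2}$ whose representatives are all nondifferentiable at one particular point. The structure of $\hat f$ is studied in [Be2, Be3]. Fantuzzi et al. [FHKMW, Proposition 2.4] showed that a polyconvex polynomial need not have a polynomial representative. In the positive direction, Guerra and Tione [GT, Lemma 3.1] obtain smooth representatives over compact sets from a smooth family of strictly supporting polyaffine functions.

We strengthen the negative results in three ways. In every vectorial format except $2\times2$, the absence of a differentiable representative is stable and dense. The common singular set of all representatives can have interior points, with subdifferentials of the largest possible dimension. Finally, a polyconvex polynomial can lack a differentiable representative even locally, and this gives a lower bound for the error in Bartels' multipliers.

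The exceptional role of $2\times2$ matrices has a geometric reason. There the graph of the minors is a quadric hypersurface, which a chord cannot cross a third time. In all larger formats there are simplices of complementary dimension that have their vertices on the graph and cross it once more (Lemma 4.1). If $\hat f$ is affine on such a simplex, every representative must agree with $\hat f$ on it. A related distinction between varieties of minimal and of higher degree underlies [BSV].

Section 2 states the results and Section 3 collects elementary facts. Sections 4, 5, and 6 contain the proofs of the three theorems.

## 2. Setting and Main Results

By transposition we may assume $2\le n\le m$, so that $m\ge3$ means $(n,m)\ne(2,2)$. We write $T(A)=(A,N(A))$, where $N(A)\in\mathbb R^\kappa$, $\kappa=\tau-nm$, lists the minors of order at least two. All densities are continuous and satisfy
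$$f(A)\ge c_f|A|^p-c_f' \tag{2.1}$$
with $c_f>0$. Let $\mathcal F$ be the class of $C^1$ densities for which (2.1) holds with some $p\ge n$. The function
$$\hat f(X)=\inf\Big\{\sum_{i=0}^{\tau}\theta_if(A_i):\ \theta_i\ge0,\ \sum_i\theta_i=1,\ \sum_i\theta_iT(A_i)=X\Big\} \tag{2.2}$$
is finite and convex, and $f^{pc}=\hat f\circ T$ [Da].

The approximation $f^{pc}_{d,r}(F)$ of [Ba] is obtained by taking $X=T(F)$ and restricting the $A_i$ to $\mathcal N_{d,r}=d\mathbb Z^{n\times m}\cap[-r,r]^{n\times m}$. A *discrete multiplier* is any $\lambda^F_{d,r}\in\mathbb R^\tau$ with
$$f^{pc}_{d,r}(F)+\lambda^F_{d,r}\cdot(T(A)-T(F))\le f(A)\qquad\text{for all }A\in\mathcal N_{d,r}. \tag{2.3}$$

The question about $\hat f$ has an elementary answer, which may be known to specialists.

**Proposition 2.1.** *If $f$ is continuous and satisfies (2.1) with $p\ge2$, then $\hat f$ is nondifferentiable at $T(G)$ for some $G$.*

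For $f\in\mathcal F$ we define
$$\Sigma(f)=\big\{G:\ f^{pc}(G)=f(G)\text{ and }\dim\partial g(T(G))=\kappa\text{ for every representative }g\text{ of }f^{pc}\big\}.$$
If $f^{pc}(G)=f(G)$, then every $\lambda\in\partial g(T(G))$ satisfies $\lambda\cdot DT(G)=Df(G)$, so $\kappa$ is the largest possible dimension. For $G\in\Sigma(f)$, no representative has a two-sided derivative at $T(G)$ in any direction that is not tangent to the graph of the minors.

**Theorem A.** *Let $m\ge3$, $f\in\mathcal F$, and $\varepsilon>0$. There exist $f_\varepsilon\in\mathcal F$, a ball $\mathbb B$ of radius at most $\varepsilon$, and $\delta>0$ such that $f_\varepsilon=f$ outside $\mathbb B$, $\|f_\varepsilon-f\|_{C^1}\le\varepsilon$, and the following assertions hold for every $h\in C^1(\mathbb R^{n\times m})$ with*
$$h\ge f_\varepsilon-\delta\ \text{ in }\mathbb R^{n\times m},\qquad h\le f_\varepsilon+\delta\ \text{ in }\mathbb B. \tag{2.4}$$

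*(i) The set $\Sigma(h)$ is nonempty. In particular, $h^{pc}$ has no differentiable representative.*

*(ii) If $h\in C^{1,\alpha}_{loc}$, $0<\alpha\le1$, then $\Sigma(h)$ contains a compact set of positive $(\alpha nm)$-dimensional Hausdorff measure.*

*(iii) If $h-f_\varepsilon\in C^2(\mathbb B)$ and $|D^2(h-f_\varepsilon)|\le\delta$ in $\mathbb B$, then $\Sigma(h)$ has interior points.*

*If $f$ is smooth, so is $f_\varepsilon$. If in addition $f$ has polynomial growth, then (2.4) and the hypothesis of (iii) hold for some polynomial $h$ that satisfies (2.1) with $p>n$.*

The $C^1$ norm cannot be replaced by the $C^2$ norm, because $C^2$-small perturbations of $|A|^2+|A|^{2n}$ are convex and represent themselves. The next theorem shows that (ii) with $\alpha=1$ and (iii) fail for $m=2$.

**Theorem B.** *Let $n=m=2$, and let $f\in C^4$ satisfy (2.1) with $p>2$. There exist a representative $g$ of $f^{pc}$ and a continuous map $F\mapsto\lambda(F)\in\partial g(T(F))$ such that $g$ is differentiable at $T(F)$ for almost every $F$.*

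Theorem A concerns functions that represent the envelope everywhere. The last theorem gives a local obstruction. Let $E_{jk}$ denote the matrix units.

**Theorem C.** *Let $m\ge3$, and let $p\ge8$ be an even integer with $p>n$. There is a polyconvex polynomial $f$ of degree $p$ that satisfies (2.1) and has the following properties.*

*(i) If $g$ is convex near $T(0)$ and $g\circ T=f$ near $0$, then $g$ is not differentiable at $T(0)$.*

*(ii) No map $F\mapsto\lambda(F)\in\partial\hat f(T(F))$ is continuous at $0$.*

*(iii) Let $F_d=\frac d2(E_{11}+E_{22})$. For all sufficiently small $d$ and all $r\ge d$, every discrete multiplier satisfies*
$$\operatorname{dist}\big(\lambda^{F_d}_{d,r},\,\partial\hat f(T(F_d))\big)\ge\tfrac12 .$$

None of this affects [Ba, Theorem A]. It shows that for $m\ge3$ the estimate for $\lambda^F_{d,r}\cdot DT(F)$ cannot be extended to the whole multiplier with any rate that is locally uniform in $F$. This is so even for polynomial densities, and even if $D\hat f$ is replaced by the subdifferential.

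## 3. Preliminaries

We use the Frobenius norm. Open balls are denoted by $\mathbb B_\rho(G)$, and $\mathbb B_\rho=\mathbb B_\rho(0)$. The constants $c,C>0$ may change from line to line.

A function $P=\beta+\lambda\cdot T$ is *polyaffine*, and $\lambda$ is its *slope*. The slope is well defined because $1$ and the minors are linearly independent. The space of polyaffine functions is invariant under translations and under $A\mapsto AR$ for invertible $R$. In particular, for each $G$,
$$P(A)=P(G)+DP(G)\cdot(A-G)+\nu\cdot N(A-G), \tag{3.1}$$
where $\nu\in\mathbb R^\kappa$ depends linearly on $\lambda$.

Polyaffine functions are affine in each entry and therefore harmonic. By the maximum principle, $\nu\cdot N$ takes both signs in every $\mathbb B_\rho$ if $\nu\neq0$. Hence every subvector $N'$ of $N$ satisfies
$$0\in\operatorname{int}\operatorname{conv}N'(\mathbb B_\rho). \tag{3.2}$$

A *support at $F$* is a polyaffine $P\le f$ with $P(F)=f^{pc}(F)$. By (2.2), the slopes of the supports at $F$ form the set $\partial\hat f(T(F))$. This set contains $\partial g(T(F))$ for every representative $g$.

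We call a tuple $(A_0,\dots,A_k)$ *balanced* if there are weights $\theta_i>0$ with sum one and a matrix $F$ such that $\sum\theta_iT(A_i)=T(F)$. It is *stably balanced* if all nearby tuples are balanced. Both notions are invariant under permutations, translations, and the maps $A\mapsto AR$.

If moreover $\sum\theta_if(A_i)=f^{pc}(F)$, we speak of an *optimal decomposition* of $F$. One always exists if $p>n$. Indeed, along a minimizing sequence in (2.2), the terms with $|A_i|\to\infty$ satisfy $\theta_i\to0$ and $\theta_iT(A_i)\to0$, and they can be dropped in the limit.

**Lemma 3.1.** *Let $f\in\mathcal F$.*

*(i) A support at $F$ equals $f$ at all points of an optimal decomposition of $F$.*

*(ii) Let $(G,A_1,\dots,A_\kappa)$ be balanced, and let the vectors $N(A_i-G)$ form a basis of $\mathbb R^\kappa$. Suppose that a polyaffine $P\le f$ equals $f$ at all points of the tuple. Then $f^{pc}(G)=f(G)$, and the slope of $P$ belongs to $\partial g(T(G))$ for every representative $g$.*

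*Proof.* (i) For a support $P$, the nonnegative numbers $\theta_i(f-P)(A_i)$ have sum zero.

(ii) Put $A_0=G$ and let $F$ be the barycenter. Since
$$P(F)\le f^{pc}(F)\le\sum\theta_if(A_i)=P(F),$$
the decomposition is optimal. Choose an affine $\ell\le g$ with equality at $T(F)$. By (i), $\ell\circ T$ equals $f$ at every $A_i$.

Both $\ell\circ T$ and $P$ touch the $C^1$ function $f$ from below at $G$. By (3.1) their difference is $\nu\cdot N(A-G)$ for some $\nu$. It vanishes at $A_1,\dots,A_\kappa$, so $\nu=0$. Thus $\ell$ has the slope of $P$. Since $\ell(T(G))=f(G)\ge g(T(G))$, both assertions follow. ∎

*Proof of Proposition 2.1.* For $0<c<c_f$, the function $f-c|\cdot|^2$ attains its minimum at some $G$. This means that
$$f(A)\ge f(G)+2cG\cdot(A-G)+c|A-G|^2\qquad\text{for all }A. \tag{3.3}$$
A $2\times2$ minor $M$ satisfies $2|M(H)|\le|H|^2$. Replacing the last term in (3.3) by $\pm2cM(A-G)$ gives two different supports at $G$. ∎

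## 4. Proof of Theorem A

In this section $m\ge3$. The first lemma provides the simplices mentioned in the introduction and allows us to prescribe their direction.

**Lemma 4.1.** *Let $V\subset\mathbb R^\kappa$ be an open set that meets the range of $N$. There is a stably balanced tuple $(0,A_1,\dots,A_\kappa)$ such that the vectors $N(A_i)$ lie in $V$ and form a basis of $\mathbb R^\kappa$.*

*Proof. Step 1: $2\times3$ matrices.* Let
$$B_0=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix}.$$
For $i=1,2,3$, obtain $B_i$ from $B_0$ by reversing the signs of the two columns other than the $i$-th. Let $w_j$ be the minor that omits column $j$, with its sign chosen so that $w_j(B_0)=1$. The four vectors $w(B_i)$ are
$$(1,1,1),\quad(1,-1,-1),\quad(-1,1,-1),\quad(-1,-1,1).$$
They are affinely independent, and $\sum_{i=0}^3T(B_i)=0$.

In any format, for $\mathbf A=(A_0,\dots,A_\kappa)$ and real weights $\theta_i$ with sum one, put
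$$\Phi(\theta,\mathbf A)=\sum_i\theta_iN(A_i)-N\Big(\sum_i\theta_iA_i\Big)\in\mathbb R^\kappa .$$
The tuple is balanced if and only if $\Phi(\cdot,\mathbf A)$ has a zero with positive entries. Since $DN(0)=0$,
$$D_\theta\Phi\,\dot\theta=\sum_i\dot\theta_iN(A_i)\qquad\text{whenever }\sum_i\theta_iA_i=0. \tag{4.1}$$
Here $\dot\theta$ ranges over the $\kappa$-dimensional space of vectors with sum zero.

For $(B_0,\dots,B_3)$ with equal weights, this derivative is invertible. By the implicit function theorem the tuple is stably balanced, and so is its translate by $-B_0$. The vectors $w(B_i-B_0)=4e_i$ form a basis.

Under $A\mapsto AR$, the cross product of the two rows is multiplied by $\operatorname{cof}R^\top$. This matrix runs through all $3\times3$ matrices of positive determinant. Since $V$ contains a basis of either orientation, the lemma follows for $(n,m)=(2,3)$.

*Step 2: additional vertices.* In all other formats, $q:=\kappa-3\ge3$. Choose $A_*$ and $\rho>0$ with $N(\mathbb B_{2\rho}(A_*))\subset V$. Place the $B_i$ in the upper left corner of an $n\times m$ zero matrix, and scale them by a common factor so that they lie in $\mathbb B_\rho$.

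Let $N'\in\mathbb R^q$ list the components of $N$ other than the three minors of that corner. Then $N'(B_i)=0$. Put $H=E_{14}$ if $m\ge4$, and $H=E_{31}$ if $n=m=3$. Since $(B_0)_{22}\ne0$,
$$\xi:=DN'(B_0)H\ne0 .$$
We claim that there are $C_1\in\mathbb B_\rho(-A_*)$ and $C_2,\dots,C_q\in\mathbb B_\rho$ such that the vectors $N'(C_j)$ form a basis of $\mathbb R^q$ and
$$a\xi=\sum_{j=1}^qc_jN'(C_j)\qquad\text{with }a\ne0\text{ and all }c_j>0. \tag{4.2}$$

By (3.2) there is a finite set $\mathcal C\subset\mathbb B_\rho$ such that $0$ is an interior point of the polytope $\mathcal P=\operatorname{conv}N'(\mathcal C)$. The preimage under $N'$ of a proper linear subspace is a proper algebraic set. We may therefore choose $C_1\in\mathbb B_\rho(-A_*)$, and move the points of $\mathcal C$ slightly one after another, so that any $q$ of the vectors
$$\xi,\qquad N'(C_1),\qquad N'(C)\ \ (C\in\mathcal C)$$
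are linearly independent.

The plane spanned by $\xi$ and $N'(C_1)$ meets $\mathcal P$ in a polygon with $0$ in its relative interior. This polygon has a vertex $y=a\xi-c_1N'(C_1)$ with $c_1>0$. The smallest face of $\mathcal P$ containing $y$ has dimension at most $q-2$. Otherwise it would share a direction with the plane, and $y$ would not be a vertex.

By Carathéodory's theorem, $y$ is a convex combination of at most $q-1$ vectors $N'(C)$ with $C\in\mathcal C$. This is a nontrivial linear relation among at most $q+1$ of our vectors. By their general position, it has exactly $q+1$ nonzero coefficients. This proves (4.2).

*Step 3: positive weights.* The tuple $(B_0,\dots,B_3,C_1,\dots,C_q)$ with the weights $(\frac14,\frac14,\frac14,\frac14,0,\dots,0)$ is a zero of $\Phi$. The derivative (4.1) is invertible there. Indeed, for $\dot\theta$ in its kernel, the $N'$-components give $\dot\theta_4=\dots=\dot\theta_\kappa=0$, and the $w$-components then give $\dot\theta=0$. Hence $\Phi=0$ has a smooth solution $\theta(\mathbf A)$ near this tuple.

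Replace $B_0$ by $B_0+tH$ and differentiate the $N'$-components of $\Phi=0$ at $t=0$. This gives
$$\tfrac14\xi+\sum_{j=1}^q\dot\theta_{3+j}N'(C_j)=0,\qquad\text{so that}\qquad\dot\theta_{3+j}=-\frac{c_j}{4a}.$$
For small $t$ with $at<0$ all weights are therefore positive, and the tuple is stably balanced.

After translation by $-C_1$, one point is $0$ and the others, which we call $A_1,\dots,A_\kappa$, lie in $\mathbb B_{2\rho}(A_*)$. Finally, $\det(N(A_1),\dots,N(A_\kappa))$ is a nonzero polynomial in the $A_i$. An arbitrarily small further perturbation thus makes the $N(A_i)$ a basis. ∎

We need $\kappa+1$ such tuples that do not interfere with one another.

**Lemma 4.2.** *Let $\eta>0$. There are affinely independent $\nu^0,\dots,\nu^\kappa\in\mathbb R^\kappa$ and stably balanced tuples $(0,A^a_1,\dots,A^a_\kappa)$ in $\mathbb B_\eta$, $a=0,\dots,\kappa$, such that for each $a$ the vectors $N(A^a_i)$ form a basis and*
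$$\nu^a\cdot N(A^a_i)>\nu^b\cdot N(A^a_i)\qquad\text{for all }i\text{ and all }b\ne a. \tag{4.3}$$

*Proof.* By (3.2), the unit vectors $N(A)/|N(A)|$ with $N(A)\neq0$ do not lie in an affine hyperplane. Choose affinely independent $\nu^0,\dots,\nu^\kappa$ among them. The open set
$$V_a=\{y:\ \nu^a\cdot y>\nu^b\cdot y\text{ for all }b\ne a\}$$
contains all positive multiples of $\nu^a$, so Lemma 4.1 applies to it.

For $t>0$ we have $N(tA)=D_tN(A)$ with an invertible diagonal matrix $D_t$. It remains to replace $A^a_i$ by $tA^a_i$ and $\nu^a$ by $D_t^{-1}\nu^a$ for a small $t$. ∎

Fix $\eta\le1$ and the objects of Lemma 4.2. The matrices $A^a_i$ are nonzero and pairwise distinct. Choose $L\ge1$ such that
$$|\nu\cdot N(A)|\le L\max\{|A|^2,|A|^n\}\qquad\text{whenever }\min_a|\nu-\nu^a|\le1. \tag{4.4}$$
With a partition of unity, we patch together a smooth function $\phi$ from

- $2L|A|^2$ near $0$,
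- $\nu^a\cdot N(A)+|A-A^a_i|^2$ near $A^a_i$,
- $2L(|A|^2+|A|^n)$ elsewhere.

If the neighborhoods are small enough, (4.3) and (4.4) show that $\phi-\nu^a\cdot N$ is nonnegative and vanishes only at $0,A^a_1,\dots,A^a_\kappa$. It is at least $L|A|^n$ for large $|A|$.

Fix $s\in(0,\frac12]$ with two properties. First, the closed $s$-balls around $0$ and the $A^a_i$ are disjoint and lie in $\mathbb B_\eta$, and on them $\phi$ is given by the first two formulas. Second, if $|G|\le s$ and $|A_i-A^a_i|\le s$ for all $i$, then $(G,A_1,\dots,A_\kappa)$ is balanced and the vectors $N(A_i-G)$ form a basis.

**Proposition 4.1.** *There exists $\rho\in(0,s)$ with the following property. Let $h\in C^1$ satisfy $h\ge\phi-\rho$ everywhere and $h\le\phi+\rho$ in $\mathbb B_\eta$. Suppose that $|G|<\rho$, $|Dh(G)|<\rho$, and*
$$h(A)\ge h(G)+Dh(G)\cdot(A-G)+L|A-G|^2\qquad\text{for }|A|\le s. \tag{4.5}$$
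*Then $G\in\Sigma(h)$.*

*Proof.* Fix $a$, and use $y_i=(\nu-\nu^a)\cdot N(A^a_i)$ as coordinates for $\nu\in\mathbb R^\kappa$. For $\nu$ in the cube $\{\max_i|y_i|\le t\}$ define
$$P_\nu(A)=h(G)+Dh(G)\cdot(A-G)+\nu\cdot N(A-G).$$
We choose first $t$ and then $\rho$ small. The constants below do not depend on $t$, $\rho$, $h$, or $G$.

We have $|P_\nu(A)-\nu\cdot N(A)|\le C\rho(1+|A|^n)$. Outside the $s$-balls around $0,A^a_1,\dots,A^a_\kappa$ we also have $\phi-\nu^a\cdot N\ge c(1+|A|^n)$. Hence $P_\nu\le h$ outside these balls if $t$ and $\rho$ are small. On the ball around $0$, the inequality $P_\nu\le h$ follows from (4.4) and (4.5).

For the remaining balls put
$$\gamma_i(\nu)=\min_{|A-A^a_i|\le s}(h-P_\nu)(A).$$
On the $i$-th ball,
$$h(A)-P_\nu(A)=|A-A^a_i|^2-y_i+O(t|A-A^a_i|)+O(\rho).$$
It follows that $|\gamma_i(\nu)+y_i|\le C(t^2+\rho)<t$. The continuous function $\gamma_i$ is thus negative on the face $y_i=t$ and positive on the face $y_i=-t$. By the Poincaré–Miranda theorem, all $\gamma_i$ vanish at a common point $\tilde\nu^a$ of the cube.

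Then $P_{\tilde\nu^a}\le h$ everywhere, with equality at $G$ and at some point of each closed ball around $A^a_i$. By the choice of $s$, Lemma 3.1(ii) applies. Hence $h^{pc}(G)=h(G)$, and the slope of $P_{\tilde\nu^a}$ lies in $\partial g(T(G))$ for every representative $g$ of $h^{pc}$.

For small $t$, the vectors $\tilde\nu^0,\dots,\tilde\nu^\kappa$ are affinely independent. By (3.1), so are the $\kappa+1$ slopes. ∎

*Proof of Theorem A.* We use (3.3). After a translation and the subtraction of an affine function, we may assume that $f(0)=0$, $Df(0)=0$, and $f\ge c|A|^2$. Together with (2.1), this gives $f\ge c(|A|^2+|A|^n)$.

Let $\chi$ be a smooth function with $0\le\chi\le1$, $\chi=1$ on $\mathbb B_\eta$, support in $\mathbb B:=\mathbb B_{2\eta}$, and $|D\chi|\le C/\eta$. Then $\|\chi f\|_{C^1}\to0$ as $\eta\to0$. Fix $\eta\le\min\{1,\varepsilon/2\}$ with $\|\chi f\|_{C^1}\le\varepsilon/2$, and construct $\phi$ as above. Choose $\sigma>0$ so small that $\sigma\phi\le f$ and $\sigma\|\chi\phi\|_{C^1}\le\varepsilon/2$, and set
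$$f_\varepsilon=\chi\sigma\phi+(1-\chi)f .$$
Then $\|f_\varepsilon-f\|_{C^1}\le\varepsilon$, and $f_\varepsilon\ge\sigma\phi$ with equality in $\mathbb B_\eta$.

Put $\delta=\sigma\delta'$ with a small $\delta'\le\rho$. If $h$ satisfies (2.4), then $\tilde h=h/\sigma$ satisfies the two bounds in Proposition 4.1, and $\Sigma(\tilde h)=\Sigma(h)$.

For $|S|\le\sqrt{\delta'}$, let $G$ minimize $\tilde h(A)-L|A|^2-S\cdot A$ over $|A|\le s$. Comparison with $A=0$ gives $L|G|^2-|S||G|\le2\delta'$, so $|G|\le2\sqrt{\delta'}$. For small $\delta'$ the minimizer is interior. Hence $D\tilde h(G)=2LG+S$, and minimality is exactly (4.5) for $\tilde h$. For small $\delta'$ we also have $|G|<\rho$ and $|D\tilde h(G)|<\rho$. Proposition 4.1 gives $G\in\Sigma(h)$, which proves (i).

For (ii) we argue as in the Alexandrov–Bakelman–Pucci estimate. The set of all these minimizers is compact, and the $\alpha$-Hölder map $G\mapsto D\tilde h(G)-2LG$ sends it onto a ball of $\mathbb R^{n\times m}$. Its $(\alpha nm)$-dimensional Hausdorff measure is therefore positive.

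Under the hypothesis of (iii), $\tilde h-L|\cdot|^2$ is convex on $\overline{\mathbb B}_s$. Then (4.5) holds for every $G\in\mathbb B_s$, and Proposition 4.1 applies on a neighborhood of any of the minimizers.

Finally, let $f$ be smooth with polynomial growth, so that $f_\varepsilon$ is as well. Choose $R>2\eta$ and a polynomial $h_0$ with $\|h_0-f_\varepsilon\|_{C^2(\mathbb B_{2R})}\le\delta/2$. For large $k$, the function $(|A|/R)^{2k}$ has $C^2(\mathbb B)$-norm at most $\delta/2$ and exceeds $|h_0-f_\varepsilon|$ outside $\mathbb B_{2R}$. Thus $h=h_0+(|A|/R)^{2k}$ has the required properties. ∎

## 5. Proof of Theorem B

Let $n=m=2$ and let $f$ be as in Theorem B. Define
$$P_{G,\mu}(A)=f(G)+Df(G)\cdot(A-G)+\mu\det(A-G),\qquad J(G)=\{\mu:\ P_{G,\mu}\le f\}.$$
The set $J(G)$ is a compact interval, possibly empty. Let $U$ be the set of all $G$ for which $J(G)=[\mu_-(G),\mu_+(G)]$ has interior points.

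**Lemma 5.1.** *(i) If $\mu\in\operatorname{int}J(G)$, then there is $c>0$ such that*
$$f(A)-P_{G',\mu}(A)\ge c|A-G'|^2\qquad\text{for all }A\text{ and all }G'\text{ near }G. \tag{5.1}$$
*In particular, $U$ is open, and $P_{G,\mu}$ is a support only at $G$.*

*(ii) There is exactly one support at each $F\notin U$.*

*Proof.* (i) The function $e(H)=(f-P_{G,\mu})(G+H)$ satisfies $e\ge\gamma|\det|$ for some $\gamma>0$. At a zero $H$ of $e$, both functions $e\pm\gamma\det$ are minimal. This forces $\operatorname{cof}H=0$, that is, $H=0$. The same argument applies to the quadratic Taylor polynomial of $e$ at $0$, so $D^2e(0)$ is positive definite.

Now (5.1) follows for small $|A-G'|$ from the continuity of $D^2f$, for large $|A-G'|$ from $p>2$, and in between by compactness. The last assertion follows from Lemma 3.1(i).

(ii) The difference of two distinct supports at $F$ vanishes to first order at all points of an optimal decomposition of $F$. By (3.1), a nonzero polyaffine function on $\mathbb R^{2\times2}$ does so at no more than one point. All points of the decomposition therefore equal $F$. Both supports then have the form $P_{F,\mu}$, so $F\in U$. ∎

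The next proposition shows that the mechanism of Section 4 can act only on a null set.

**Proposition 5.1.** *For almost every $G\in U$, the functions $P_{G,\mu_\pm(G)}$ are supports only at points of $U$.*

*Proof.* Interchanging the columns reverses the sign of the determinant, so it suffices to treat $\mu_+$. By Taylor's formula,
$$\mu_+(G)=\inf_{\det H>0}\ \frac1{\det H}\int_0^1(1-t)\,D^2f(G+tH)[H,H]\,dt .$$
By (5.1) and $p>2$, we may restrict the infimum, locally uniformly in $G\in U$, to matrices with $|H|\le C$ and $|H|^2\le C\det H$. The remaining functions of $G$ are locally bounded in $C^2$, uniformly in $H$. Hence $\mu_+$ is locally semiconcave. By Alexandrov's theorem it has a second order expansion almost everywhere.

Consider such a point and translate it to $0$. Write $\mu_+(Y)=\mu_+(0)+V\cdot Y+O(|Y|^2)$, and put
$$P=P_{0,\mu_+(0)},\qquad e=f-P\ge0,\qquad Q=D^2e(0),\qquad \psi(A)=QA+(\det A)V .$$
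Uniformly for bounded $A$, we have
$$f(A)\ge P_{Y,\mu_+(Y)}(A)=P(A)+Y\cdot\psi(A)+O(|Y|^2).$$
Taking $Y$ to be a small multiple of $\psi(A)$ gives
$$e(A)\ge c|\psi(A)|^2\qquad\text{on bounded sets.} \tag{5.2}$$

Let $K$ be the zero set of $e$. We claim that each $F\in K$ lies in $U$ and satisfies, for some $\gamma,c>0$,
$$e(A)+\gamma\det(A-F)\ge c|A-F|^2\qquad\text{for all }A. \tag{5.3}$$

For $F=0$ this is (5.1). It implies that $\det A>0$ on $K\setminus\{0\}$. It also implies $\frac12X\cdot QX+\gamma\det X\ge c|X|^2$, and Young's inequality then gives
$$-\det X\le C|QX|^2\qquad\text{for all }X. \tag{5.4}$$

Now let $F\in K\setminus\{0\}$. By (5.2) we have $V=-QF/\det F$. For $\det A>0$ set $X=A/\det A-F/\det F$. Then
$$\psi(A)=(\det A)\,QX,\qquad\det(A-F)=\det A\,\det F\,\det X .$$
Together with (5.4) and (5.2), these identities show that
$$-\det(A-F)\le Ce(A) \tag{5.5}$$
for $A$ near any point of $K\setminus\{0\}$. Near $A=0$ the left-hand side is negative. Elsewhere $e$ is positive, and it grows superquadratically. By compactness, (5.5) holds for all $A$ with a single constant.

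Since $P=P_{F,\mu}$ for some $\mu$, we conclude that $[\mu-1/C,\mu]\subset J(F)$. Thus $F\in U$, and (5.1) gives (5.3). This proves the claim.

By (5.3), $\det(A-A')>0$ for any two distinct $A,A'\in K$. Suppose that $P$ is a support at some $F$. An optimal decomposition of $F$ lies in $K$, and it satisfies
$$\sum_{i,j}\theta_i\theta_j\det(A_i-A_j)=2\Big(\sum_i\theta_i\det A_i-\det F\Big)=0 .$$
All $A_i$ therefore coincide, and $F\in K\subset U$. ∎

*Proof of Theorem B.* By (5.1) and a partition of unity, there is a continuous function $\mu$ on $U$ with $\mu(F)\in\operatorname{int}J(F)$. Let $P_F=P_{F,\mu(F)}$ for $F\in U$, and let $P_F$ be the unique support at $F$ otherwise. Write $P_F=\ell_F\circ T$, where $\ell_F$ is affine with gradient $\lambda(F)$.

The map $F\mapsto\ell_F$ is continuous on $U$ by construction. It is continuous at all other points because $\partial\hat f$ is upper semicontinuous. The function $g=\sup_F\ell_F\le\hat f$ is a representative, and $\lambda(F)\in\partial g(T(F))$.

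If $G\notin U$, then $g$ is differentiable at $T(G)$ by Lemma 5.1(ii). Let $G\in U$ be as in Proposition 5.1, and let $X_j\to T(G)$ with $X_j\neq T(G)$. Choose $F_j$ such that
$$\ell_{F_j}(X_j)\ge g(X_j)-|X_j-T(G)|^2 .$$
Since $\ell_{F_j}\le g$, the coefficients of $\ell_{F_j}$ are bounded. Therefore
$$c_f|F_j|^p-c_f'\le f^{pc}(F_j)=P_{F_j}(F_j)\le C(1+|F_j|^2),$$
and the $F_j$ are bounded.

Let $F$ be a limit point of $(F_j)$. Then $P_F$ is a support at $G$, so $P_F=P_{G,\mu'}$ with $\mu'\in J(G)$. If $\mu'$ is an interior point, Lemma 5.1(i) gives $F=G$. If $\mu'$ is an endpoint, Proposition 5.1 gives $F\in U$. In that case $P_F$ is a support only at $F$, and again $F=G$.

Hence $\lambda(F_j)\to\lambda(G)$. Using $\ell_{F_j}(T(G))\le\ell_G(T(G))$, we obtain
$$0\le g(X_j)-\ell_G(X_j)\le|\lambda(F_j)-\lambda(G)|\,|X_j-T(G)|+|X_j-T(G)|^2 .$$
This proves that $g$ is differentiable at $T(G)$. ∎

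*Remark 5.1.* The exceptional set need not be empty; compare [Be1]. Let a smooth $f\ge|\det|$ vanish at $0$ and equal $|\det|$ near $\operatorname{diag}(1,\pm1)$. The only supports at these two matrices are $\pm\det$. Every representative therefore satisfies $g(X)\ge|X_5|$ and $g(0)=0$.

## 6. Proof of Theorem C

Let $B$ be the upper left $2\times2$ block of $A$, let $t=A_{13}$, and let $Z$ be the vector of all other entries. We use the orthonormal coordinates
$$x=\frac{A_{11}+A_{22}}{\sqrt2},\quad y=\frac{A_{11}-A_{22}}{\sqrt2},\quad z=\frac{A_{12}-A_{21}}{\sqrt2},\quad w=\frac{A_{12}+A_{21}}{\sqrt2},$$
in which $2\det B=x^2+z^2-y^2-w^2$. Put
$$\varrho=x^2+y^2,\qquad u(B)=\tfrac23(x^3+y^3),\qquad v(B)=\tfrac34\varrho^2 .$$
For $K\ge1$ define
$$W(B,t)=|B|^2+t\,u(B)+t^2v(B),\qquad f(A)=W(B,t)+K(|B|^2+t^2)^{p/2}+|Z|^p .$$
Since $|tu|\le\frac23|t|\varrho^{3/2}\le t^2v+\frac4{27}\varrho$, we have $W\ge\frac12|B|^2$. In particular, $f$ satisfies (2.1).

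**Lemma 6.1.** *If $K$ is large enough, then $f$ is polyconvex.*

*Proof.* Consider $(B,t)$ and $(B',t')=(B+H,t+k)$, and put $R=|(B,t)|+|(B',t')|$. Let $\mathcal R_W$, $\mathcal R_u$, and $\mathcal R_v$ be the first order Taylor remainders of $W$, $u$, and $v$ for this increment. Direct expansion gives
$$\mathcal R_W=|H|^2+k\,Du(B)\cdot H+k^2v(B)+\big[t'\mathcal R_u+t'^2\mathcal R_v+(t+t')k\,Dv(B)\cdot H\big].$$

Set $\zeta=\varrho k$, $a=x^2/\varrho$, and $b=y^2/\varrho$, with $a=b=\frac12$ if $\varrho=0$. Since $|Dv|=3\varrho^{3/2}$, the bracket has modulus at most $CR(|H|^2+\zeta^2)$ for $R\le1$.

Denote the coordinates of $H$ by $\dot x,\dot y,\dot z,\dot w$. The first three terms of $\mathcal R_W$, minus $(b-a)\det H$, equal
$$(\tfrac12+a)(\dot x^2+\dot z^2)+(\tfrac12+b)(\dot y^2+\dot w^2)+2\zeta(a\dot x+b\dot y)+\tfrac34\zeta^2 .$$
This form is positive definite in $(H,\zeta)$, uniformly in $a=1-b\in[0,1]$, because
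$$\frac{a^2}{\frac12+a}+\frac{b^2}{\frac12+b}\le\frac23(a+b)=\frac23<\frac34 .$$
Hence there is $R_0>0$ such that $\mathcal R_W\ge(b-a)\det H$ whenever $R\le R_0$.

For $R\ge R_0$ we have $|\mathcal R_W|+|\det H|\le CR^{p-2}(|H|^2+k^2)$. The Taylor remainder of $(|B|^2+t^2)^{p/2}$ is always at least $cR^{p-2}(|H|^2+k^2)$, and that of $|Z|^p$ is nonnegative. For large $K$ it follows that, for all $A$ and $A'$,
$$f(A')\ge f(A)+Df(A)\cdot(A'-A)+(b-a)\det(B'-B).$$
The right-hand side is polyaffine in $A'$ and equals $f(A)$ at $A'=A$. Thus $f$ is a supremum of polyaffine functions. ∎

We fix such a $K$. For a polyaffine $P$, let $\mu(P)$ be the component of its slope that multiplies $\det B$. Put $F^\pm_\epsilon=\epsilon(E_{11}\pm E_{22})$.

**Lemma 6.2.** *Let $0<\epsilon\le1$. If $P$ is polyaffine and $P\le f$ near $F^\pm_\epsilon$, with equality at $F^\pm_\epsilon$, then*
$$\pm\mu(P)\le-\tfrac23+C\epsilon^2 .$$

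*Proof.* The matrix $D^2(f-P)(F^\pm_\epsilon)$ is positive semidefinite. Its diagonal entries for the variables $Z$ vanish, so the corresponding rows vanish. These rows also vanish for $D^2f(F^\pm_\epsilon)$, and hence for $D^2P(F^\pm_\epsilon)$.

By (3.1), the quadratic Taylor term of $P$ is a combination of the $2\times2$ minors of the increment. Distinct minors have no monomial in common, and every $2\times2$ minor other than $\det B$ involves an entry of $Z$. The quadratic term is therefore a multiple of $\det H$. The factor is $\partial_{11}\partial_{22}P(F^\pm_\epsilon)$, which equals $\mu(P)$ because all other entries of $F^\pm_\epsilon$ vanish.

Now compare the quadratic Taylor terms of $P$ and $f$ in the direction
$$H=\frac{E_{11}\pm E_{22}}{\sqrt2},\qquad k=-\frac2{3\epsilon^2}.$$
Here $\det H=\pm\frac12$ and $\zeta=-\frac43$. We obtain
$$\pm\tfrac12\mu(P)\le1+2\zeta+\tfrac34\zeta^2+C\epsilon^{p-2}(1+k^2)\le-\tfrac13+C\epsilon^2,$$
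where the last step uses $p\ge8$. ∎

*Proof of Theorem C.* Assertion (ii) follows from Lemma 6.2 as $\epsilon\to0$. Suppose that $g$ is as in (i) and differentiable at $T(0)$. Its subgradients at $T(F^+_\epsilon)$ and $T(F^-_\epsilon)$ then converge to the same vector $Dg(T(0))$. This again contradicts Lemma 6.2.

To prove (iii), assume $18d^3\le1$. We first show that
$$f(A)\ge d(A_{11}+A_{22})-18d^3\qquad\text{for all }A\in d\mathbb Z^{n\times m}. \tag{6.1}$$
If $|B|\ge3d$, then $f(A)\ge\frac12|B|^2\ge\sqrt2\,d|B|$, which suffices. If $|B|\le3d$, then
$$f(A)\ge|B|^2-18d^3|t|+|t|^p\ge|B|^2-18d^3 .$$
Moreover $|B|^2\ge d(A_{11}+A_{22})$, because $j^2\ge j$ for all integers $j$. This proves (6.1). Averaging (6.1) gives $f^{pc}_{d,r}(F_d)\ge d^2-18d^3$.

Let $P_d$ be the polyaffine function on the left of (2.3) for $F=F_d$. Consider the four nodes
$$0,\qquad dE_{11},\qquad dE_{22},\qquad d(E_{11}+E_{22}).$$
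The mean of $P_d$ over them is $P_d(F_d)=f^{pc}_{d,r}(F_d)$. At these nodes $f=|B|^2+O(d^p)$, so the mean of $f$ is $d^2+O(d^p)$. The four nonnegative values of $f-P_d$ are therefore $O(d^3)$.

The mixed second difference over these nodes equals $\mu(P_d)d^2$ for $P_d$, and it is $O(d^p)$ for $f$. It follows that $|\mu(P_d)|\le Cd$, with $C$ independent of $r$ and of the choice of multiplier.

On the other hand, $f^{pc}=f$ and $F_d=F^+_{d/2}$. By Lemma 6.2, every support $P$ at $F_d$ satisfies $\mu(P)\le-\frac23+Cd^2$. The distance in (iii) is thus at least $\frac23-Cd$. ∎

*Remark 6.1.* The coarsening criterion in [Ba, Proposition 5.2] assumes $|\lambda^F_{d',r}-\lambda^F_{d'/2,r}|\le c_{LM}d'$. Fix $r\ge1$, and suppose that this holds for our polynomial at $F=F_d$ on all levels $d'=2^{-j}d$, $j\ge0$. The polyaffine functions in (2.3) then converge to a function as in Lemma 6.2, whose slope lies within $2c_{LM}d$ of $\lambda^{F_d}_{d,r}$. The preceding proof gives $c_{LM}\ge1/(4d)$ for small $d$. Hence no single constant $c_{LM}$ works on a neighborhood of $F=0$.
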